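# Explicit Fractional Matchings for Balanced Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Feder and Mihail proved that in a balanced matroid a single exchange can turn a uniformly random basis avoiding an element into a uniformly random basis containing it. Their proof applies Hall's theorem to a graph of exponential size, and gives no efficient way to find the exchange. We give an explicit rule that uses only conditional probabilities of single elements. For every balanced matroid on $m$ elements, presented by an independence oracle, the rule runs in time polynomial in $m$ and $1/\delta$ with total variation error $\delta$. For every strongly Rayleigh measure on a finite set, presented by an oracle for its generating polynomial, it produces the stochastic covering couplings exactly, with polynomially many operations.

We also answer the question of Feder and Mihail whether these couplings, one for each element, can always be chosen with combined load bounded by a constant $\alpha$. They cannot. There are planar multigraphs of treewidth three and arbitrarily large rank $n$ that require $\alpha>(n-5)/4$, so the trivial bound $\alpha=n$ has the right order.

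## 1 Introduction and Preliminaries

Let $\mathcal M(S,\mathcal B)$ be a matroid of rank $n$ on a ground-set $S$ of $m$ elements. For a random subset of $S$, we write $e$ and $\overline e$ for the events that the element $e$ is present and absent. Subscripts on $\mathcal B$ select the bases satisfying such events, and $B+e-f$ stands for $(B\cup\{e\})\setminus\{f\}$. A *pinning* $\tau$ declares some elements present and some others absent. It is *feasible* for a distribution $\mu$ if it has positive probability, and $\mu_\tau$ is then the conditional distribution.

A distribution is *homogeneous* if all sets in its support have one size. It is *balanced* if it is homogeneous and
$$\Pr[ef\mid\tau]\le\Pr[e\mid\tau]\Pr[f\mid\tau]$$
for all distinct $e,f$ and all feasible $\tau$. A matroid is balanced, in the sense of Feder and Mihail [7], if the uniform distribution on its bases is. Regular matroids, among them the graphic ones, are balanced [7]. So are sparse paving matroids, for which exact counting is $\#P$-hard [9].

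Let $e$ be neither a loop nor a coloop. A *fractional matching for $e$* assigns a weight $w_{efN}\ge0$ to each pair of bases $N+f\in\mathcal B_{\overline e}$ and $N+e\in\mathcal B_e$. The weights at each basis of $\mathcal B_{\overline e}$ must add up to $|\mathcal B_e|$, and those at each basis of $\mathcal B_e$ to $|\mathcal B_{\overline e}|$. After scaling, this is a coupling of the two uniform distributions in which the bases always differ by one exchange. Such matchings exist in every balanced matroid [7, Corollary 3.3].

This fact has outlived its first application, since the bases of all matroids can now be sampled by other methods [1, 2]. Under the name *stochastic covering* it holds for all strongly Rayleigh measures [3, 17]. It underlies their logarithmic Sobolev inequalities [8, 10], their concentration inequalities [17], and a matrix Chernoff bound [11]. These arguments use only the existence of the matching.

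Section 6 of [7] raises two issues about the matchings themselves. The first is that no explicit description of them is available outside special cases. The second concerns their combined load. A matroid has the *$\alpha$-decomposition property* if the matchings for the various elements can be chosen so that
$$\sum_e w_{efN}\le\alpha|\mathcal B|\qquad\text{for every basis }N+f\text{ and element }f\text{ of it}.\tag{1}$$
Any choice satisfies (1) with $\alpha=n$, because $\sum_e|\mathcal B_e|=n|\mathcal B|$. Series-parallel graphs admit $\alpha=1$ [7, Theorem 6.2]. Feder and Mihail asked whether some constant $\alpha$ serves for all balanced matroids. We settle both issues.

We first give (Theorem 2.3) a procedure that converts a sample of one distribution into a nested sample of another. It requires that the second distribution be homogeneous, and that the single-element probabilities of the two be ordered in the same way under every common pinning. The procedure copies coordinates of its input, one at a time, until the output is determined. If $a_f$ and $b_f$ are the current conditional probabilities of $f$ in the output and input distributions, it copies $f$ next with probability proportional to
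$$\frac{a_f(1-a_f)}{|b_f-a_f|}.$$
Copying any one coordinate biases the output, but with these probabilities the biases cancel exactly. The consequences are as follows.

• Every balanced matroid has explicit fractional matchings (Theorem 3.1). Given an independence oracle, they can be sampled within total variation distance $\delta$ in time polynomial in $m$ and $1/\delta$, and the output always differs from the input by one exchange (Theorem 3.2).

• For a strongly Rayleigh measure whose generating polynomial can be evaluated, the stochastic covering couplings can be sampled exactly with polynomially many operations. So can a monotone coupling of the measure conditioned on two consecutive sizes (Theorem 4.1).

• For the determinantal measures of nested subspaces of $\mathbb C^S$, and hence for regular matroids with a totally unimodular representation, $O(m^3)$ operations suffice (Theorem 4.2). In particular a random spanning tree can be kept exactly distributed when an edge is inserted, deleted or reweighted, with at most one exchange per update, as long as the graph stays connected (Corollary 3.3).

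In the exact statements, an *operation* is an arithmetic operation, a comparison, or a draw from an explicitly listed distribution.

We then show (Theorem 5.1) that no constant $\alpha$ exists. The counterexamples are planar and have treewidth three, one more than series-parallel graphs. They force $\alpha$ to be linear in the rank, however the matchings are chosen.

Explicit couplings of this kind were known in special cases. These include series-parallel and complete graphs [7], independent bits conditioned on their sum [4], and certain one-dimensional processes [12]. Lyons [13, §10] asked for a natural or explicit monotone coupling of the determinantal measures of nested subspaces, and Lupu [12, §7.2] noted the lack of one for spanning trees of finite graphs. The couplings of Lyons and Thom [15] and of Møller and O'Reilly [16] rest on existence arguments.

Two ingredients of our procedure are borrowed. Writing a measure as an average of its pinnings is a standard device; see Chen and Eldan [6]. The cancellation comes from the fact that the conditional probabilities of the elements have a fixed sum, which is also what drives the induction in [7, Lemma 3.2]. There the element to be pinned is chosen to suit a given monotone property. Here one random choice serves for all properties at once, and this is what yields an algorithm.

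Section 2 presents the procedure. Section 3 applies it to balanced matroids, and Section 4 to strongly Rayleigh and determinantal measures. Section 5 proves the lower bound on $\alpha$. Two computations are deferred to the appendices.

## 2 From Marginals to Couplings

Consider two distributions on subsets of $S$, a *source* $\nu$ and a homogeneous *target* $\mu$. Say that the pair is *descending* if
$$\Pr\nolimits_\mu[f\mid\tau]\le\Pr\nolimits_\nu[f\mid\tau]$$
for every element $f$ and every pinning $\tau$ feasible for both. Say that it is *ascending* if the reverse inequality always holds. Throughout this section the pair is one or the other.

When a pinning $\tau$ feasible for both is understood, we write
$$a_f=\Pr\nolimits_\mu[f\mid\tau],\qquad b_f=\Pr\nolimits_\nu[f\mid\tau],\qquad v_f=a_f(1-a_f),\qquad d_f=|b_f-a_f|.$$
Let $F=\{f:0<a_f<1\}$ be the set of elements that the target leaves undetermined.

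The *transfer procedure* receives a set $X$ in the support of $\nu$. It starts with the empty pinning $\tau$ and repeats the following round.

1. If $F$ is empty, output $Y=\{f:a_f=1\}$ and stop.
2. If $d_f=0$ for some $f\in F$, choose one such $f$ uniformly. Otherwise choose $f\in F$ with probability proportional to $v_f/d_f$.
3. Extend $\tau$ by declaring $f$ present if $f\in X$, and absent if $f\notin X$.

Note that step 2 depends on $X$ only through $\tau$.

**Lemma 2.1** *However the element $f\in F$ is chosen in step 2, the pinning stays feasible for both distributions, and at most $m$ elements are pinned. The output $Y$ is in the support of $\mu$. It satisfies $Y\subseteq X$ for a descending pair, and $Y\supseteq X$ for an ascending pair.*

*Proof.* The set $X$ always satisfies $\tau$, so $\tau$ is feasible for $\nu$. It stays feasible for $\mu$, because both values of an element of $F$ have positive conditional probability. A pinned element is not in $F$, so no element is chosen twice. When $F$ is empty, $\mu_\tau$ is concentrated on $Y$.

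Consider the final $\tau$, and note that $X$ is in the support of $\nu_\tau$. For a descending pair, $f\in Y$ gives $b_f\ge a_f=1$, and so $f\in X$. For an ascending pair, $f\notin Y$ gives $b_f\le a_f=0$, and so $f\notin X$. □

The next lemma measures the bias introduced by one round. We write $\|\cdot\|$ for total variation distance.

**Lemma 2.2** *Let $\tau$ be feasible for both distributions, let $(t_f)$ be a probability vector on $F$, and let*
$$\widetilde\mu=\sum_{f\in F}t_f\bigl(b_f\,\mu_{\tau f}+(1-b_f)\,\mu_{\tau\overline f}\bigr).$$
*Then for every real $c$,*
$$\|\widetilde\mu-\mu_\tau\|\le\sum_{f\in F}|t_fd_f-c\,v_f|.$$

*Proof.* The support of $\widetilde\mu$ is contained in that of $\mu_\tau$. Let $Y$ be a set in the latter, and let $Y_f$ be the indicator of $f\in Y$. Checking the two values of $Y_f$ gives
$$b_f\frac{Y_f}{a_f}+(1-b_f)\frac{1-Y_f}{1-a_f}=1+\frac{b_f-a_f}{v_f}(Y_f-a_f).$$
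By hypothesis $b_f-a_f=\sigma d_f$, with the same sign $\sigma$ for all $f$. Hence
$$\frac{\widetilde\mu(Y)}{\mu_\tau(Y)}-1=\sigma\sum_{f\in F}\frac{t_fd_f}{v_f}(Y_f-a_f).\tag{2}$$
Since $\mu$ is homogeneous, $\sum_{f\in S}Y_f=\sum_{f\in S}a_f$. For $f\notin F$ we have $Y_f=a_f$. Therefore
$$\sum_{f\in F}(Y_f-a_f)=0,$$
and we may subtract $c$ from every coefficient $t_fd_f/v_f$ in (2). Under $\mu_\tau$ we have $E|Y_f-a_f|=2v_f$, so
$$\|\widetilde\mu-\mu_\tau\|=\frac12E\Bigl|\sum_{f\in F}\Bigl(\frac{t_fd_f}{v_f}-c\Bigr)(Y_f-a_f)\Bigr|\le\sum_{f\in F}|t_fd_f-c\,v_f|.\qquad\square$$

**Theorem 2.3** *Let a source $\nu$ and a homogeneous target $\mu$ form a descending or an ascending pair. If $X$ has distribution $\nu$, then the output $Y$ of the transfer procedure has distribution exactly $\mu$. In the first case $Y\subseteq X$ always, and in the second case $Y\supseteq X$ always.*

*Proof.* The inclusions are in Lemma 2.1. We show, for every $\tau$ feasible for both distributions, that the procedure started at $\tau$ on an input from $\nu_\tau$ has output distribution $\mu_\tau$. We use induction on the number of unpinned elements. The claim is clear if $F$ is empty.

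Otherwise, let $t_f$ be the probability that step 2 chooses $f$. This choice is independent of $X$. Given $f$, the procedure continues with probability $b_f$ from the pinning $\tau f$, with an input distributed as $\nu_{\tau f}$. With probability $1-b_f$ it continues from $\tau\overline f$, with an input distributed as $\nu_{\tau\overline f}$. Applying the inductive hypothesis to the branches of positive probability, we find that the output distribution is the mixture $\widetilde\mu$ of Lemma 2.2.

In the first case of step 2, $t_fd_f=0$ for all $f\in F$, and we take $c=0$. In the second case, $t_fd_f=c\,v_f$ for all $f\in F$, where $c$ is the normalizing constant. In both cases Lemma 2.2 gives $\widetilde\mu=\mu_\tau$. □

*Remark:* The procedure uses no ordering of $S$, so the coupling is invariant under every permutation of $S$ that preserves both distributions. The source need not be homogeneous.

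## 3 From Couplings to Fractional Matchings

Let $\pi$ be a balanced distribution and let $0<\Pr[e]<1$. We regard $\pi_e$ and $\pi_{\overline e}$ as distributions on subsets of $S\setminus\{e\}$ when we pass them to the procedure. To *insert* $e$ into a set $B$ in the support of $\pi_{\overline e}$, run the procedure on $B$ with source $\pi_{\overline e}$ and target $\pi_e$, and add $e$ to the output. To *remove* $e$ from a set $B$ in the support of $\pi_e$, run it on $B-e$ with source and target interchanged.

**Theorem 3.1** *Let $\pi$ be balanced and let $0<\Pr[e]<1$. Insertion turns a sample $B$ of $\pi_{\overline e}$ into a sample of $\pi_e$ of the form $B+e-f$. Removal turns a sample $B$ of $\pi_e$ into a sample of $\pi_{\overline e}$ of the form $B-e+f$. For a balanced matroid, the weights*
$$w_{efN}=|\mathcal B_e|\cdot\Pr[\text{inserting }e\text{ into }N+f\text{ gives }N+e]$$
*form a fractional matching for $e$.*

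*Proof.* Let $\tau$ be a pinning of elements other than $e$ that is feasible for both $\pi_e$ and $\pi_{\overline e}$. Negative correlation under $\pi_\tau$ says that $\Pr[f\mid\tau e]\le\Pr[f\mid\tau\overline e]$ for $f\ne e$. So the pair used for insertion is descending, and the pair used for removal is ascending. On $S\setminus\{e\}$ the two distributions are homogeneous, with sizes differing by one. Theorem 2.3 now gives the first two claims.

For a matroid, the weights at a basis of $\mathcal B_{\overline e}$ add up to $|\mathcal B_e|$ by definition. The weights at a basis of $\mathcal B_e$ add up to $|\mathcal B_e||\mathcal B_{\overline e}|$ times the probability of obtaining that basis from a uniform input. This probability is $1/|\mathcal B_e|$. □

Only correlations involving $e$ were used. The argument also reproves Lemma 3.2 and Corollary 3.3 of [7] without Hall's theorem.

For a general balanced matroid, the numbers $a_f$ and $b_f$ can only be estimated. Step 2 divides by their difference, which may be zero or exponentially small. However, the bound in Lemma 2.2 contains no such division, and additive estimates turn out to suffice.

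**Theorem 3.2** *Let $\mathcal M$ be a balanced matroid given by an independence oracle, let $e$ be neither a loop nor a coloop, and let $0<\delta<1$. There is a randomized algorithm, running in time polynomial in $m$ and $1/\delta$, that maps every $B\in\mathcal B_{\overline e}$ to a basis $B+e-f$. If $B$ is uniform on $\mathcal B_{\overline e}$, then the output is within total variation distance $\delta$ of uniform on $\mathcal B_e$. The same holds in the direction from $\mathcal B_e$ to $\mathcal B_{\overline e}$.*

The proof is in Appendix 1.

For $0\le p\le1$, let $\pi^{(p)}=p\,\pi_e+(1-p)\,\pi_{\overline e}$, as a distribution on subsets of $S$. Changing the weight of $e$ moves a distribution within this family. The extreme cases $p=0$ and $p=1$ correspond to deleting and contracting $e$.

**Corollary 3.3** *Let $\pi$ be balanced, let $0<\Pr[e]<1$, and let $p,q\in[0,1]$. With at most one run of the transfer procedure, a sample of $\pi^{(p)}$ can be turned into a sample of $\pi^{(q)}$. The sample undergoes one exchange with probability $|p-q|$, and is otherwise unchanged. No coupling changes it with smaller probability.*

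*Proof.* If $q>p$ and $e$ is absent, insert it with probability $(q-p)/(1-p)$. If $q<p$ and $e$ is present, remove it with probability $(p-q)/p$. Theorem 3.1 shows that the result has distribution $\pi^{(q)}$. In any coupling, the status of $e$ changes with probability at least $|p-q|$. □

## 4 From Generating Polynomials to Exact Sampling

A distribution $\lambda$ on subsets of $S$ is *strongly Rayleigh* if its generating polynomial
$$g(z)=\sum_X\lambda(X)\prod_{f\in X}z_f$$
has no zero with all coordinates in the open upper half-plane. Such a distribution need not be homogeneous.

We use three facts from Borcea, Brändén and Liggett [3]. Strongly Rayleigh measures have negatively correlated pairs of elements. They remain strongly Rayleigh under feasible pinnings. Finally, let $D$ be a set of $m$ new elements, and let $\widehat\lambda$ be the distribution obtained by drawing $X$ from $\lambda$ and adding a uniformly random subset of $D$ of size $m-|X|$. Then $\widehat\lambda$ is strongly Rayleigh whenever $\lambda$ is [3, Theorem 4.2]. It follows that $\widehat\lambda$ is balanced.

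**Theorem 4.1** *Let $\lambda$ be strongly Rayleigh, with an oracle that evaluates $g$ exactly at nonnegative integer points. Each of the following couplings can be sampled exactly, starting from a sample of either side, with a number of oracle calls and operations polynomial in $m$.*

*(i) For $0<\Pr[e]<1$, a coupling of $X\sim\lambda_{\overline e}$ and $Y\sim\lambda_e$ in which $Y-e\subseteq X$ and $|X\setminus Y|\le1$.*

*(ii) For sizes $k$ and $k+1$ that both have positive probability, a coupling of $\lambda$ conditioned on these two sizes in which the smaller set is contained in the larger.*

*Proof.* For (i), pad the input with a uniformly random subset of $D$ of the appropriate size. Insert or remove $e$ by Theorem 3.1 applied to $\widehat\lambda$, and discard the elements of $D$.

For (ii), pin $m-k-1$ elements of $D$ as present and $k$ others as absent, and let $e$ be the remaining element of $D$. Under this pinning, the presence of $e$ forces $|X|=k$, and its absence forces $|X|=k+1$. In either case the probability of the resulting subset of $D$, given $X$, depends only on $|X|$. The two conditional distributions on $S$ are therefore the required ones, and Theorem 3.1 applies again.

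It remains to compute probabilities of pinnings under $\widehat\lambda$. Let $\tau$ pin elements of $S$, declaring $r$ of them present. In $g$, substitute $0$ for the absent elements, a variable $x$ for the present ones, and a variable $y$ for the rest. Then $\Pr_\lambda[\tau,\ |X|=s]$ is the coefficient of $x^ry^{s-r}$, and can be found by interpolation from $(m+1)^2$ values. If in addition $j$ elements of $D$ are pinned present and $l$ are pinned absent, the probability under $\widehat\lambda$ is
$$\sum_s\Pr\nolimits_\lambda[\tau,\ |X|=s]\binom{m-j-l}{m-s-j}\Big/\binom m{m-s}.$$
The procedure needs $O(m^2)$ such probabilities. □

For determinantal measures no padding is needed, and the sizes may differ by more than one. Let $H$ be a subspace of $\mathbb C^S$, and let $A$ be a matrix whose rows form a basis of $H$. The measure $P^H$ gives a set $B$ of size $\dim H$ probability proportional to $|\det A_B|^2$, where $A_B$ consists of the columns in $B$. If $K$ is the orthogonal projection on $H$, then $\Pr[f]=K_{ff}$; see [13].

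**Theorem 4.2** *Let $H\subseteq H'$ be subspaces of $\mathbb C^S$, given by bases. The transfer procedure turns a sample of $P^{H'}$ into a subset distributed as $P^H$, or a sample of $P^H$ into a superset distributed as $P^{H'}$, in $O(m^3)$ operations.*

*Proof.* Pinning $f$ as absent deletes the coordinate $f$ from all vectors of the subspace. Pinning it as present first restricts to the vectors that vanish at $f$. Both operations preserve inclusion of subspaces, and the diagonal of the projection increases with the subspace. So Theorem 2.3 applies.

On the remaining coordinates, the projection becomes $K-K_{\cdot f}K_{f\cdot}/K_{ff}$ when $f$ is pinned present, and $K+K_{\cdot f}K_{f\cdot}/(1-K_{ff})$ when it is pinned absent. The initial projections cost $O(m^3)$ operations, and each round costs $O(m^2)$. □

If $A$ is totally unimodular, then $P^H$ is uniform on the bases of the regular matroid that $A$ represents. Scaling the columns introduces weights. The subspace for $\pi_e$ lies inside the subspace for $\pi_{\overline e}$, so insertion and removal take $O(m^3)$ operations for these matroids, and in particular for weighted spanning trees.

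## 5 From Zero Correlation to Unbounded Load

We now turn to the decomposition property. The following theorem concerns all fractional matchings, not only those of Section 3.

**Theorem 5.1** *For every $k\ge1$ there is a planar multigraph of treewidth at most three whose graphic matroid has rank $n=4k+1$, and for which every choice of fractional matchings violates (1) with $\alpha=k-1$.*

The plan is to find a spanning tree and $k$ outside edges whose cycles share one tree edge $f$, and to block every exchange except the one that removes $f$. An edge of very large weight can seldom be removed, because the resulting tree is too unlikely to absorb much. An edge that is uncorrelated with the incoming edge can never be removed, by the next lemma.

**Lemma 5.2** *In any fractional matching for $e$, and for any $g\ne e$,*
$$\sum_Nw_{egN}=|\mathcal B|^2\bigl(\Pr[e]\Pr[g]-\Pr[eg]\bigr).$$

*Proof.* The total weight at the bases of $\mathcal B_{\overline eg}$ is $|\mathcal B_e||\mathcal B_{\overline eg}|$. An exchange from such a basis either removes $g$ or ends in $\mathcal B_{eg}$. Every exchange ending in $\mathcal B_{eg}$ starts in $\mathcal B_{\overline eg}$, so the second kind has total weight $|\mathcal B_{\overline e}||\mathcal B_{eg}|$. The difference is $|\mathcal B_e||\mathcal B_g|-|\mathcal B||\mathcal B_{eg}|$. □

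Define a graph $G_k$ as follows. Begin with the cycle
$$a,\ x_1,\ y_1,\ x_2,\ y_2,\ \ldots,\ x_k,\ y_k,\ b,\ a,$$
and write $f=ab$ and $e_i=x_iy_i$. For each $i$, add a vertex $x_i'$ adjacent to $x_i,y_i,a$, and a vertex $y_i'$ adjacent to $x_i,y_i,b$. There are $4k+2$ vertices.

Drawing the $x_i'$ inside the cycle and the $y_i'$ outside shows that $G_k$ is planar. For a tree decomposition of width three, take a path whose bags are alternately $\{a,b,x_i,y_i\}$ and $\{a,b,y_i,x_{i+1}\}$. To each bag of the first kind attach the bags $\{a,x_i,y_i,x_i'\}$ and $\{b,x_i,y_i,y_i'\}$.

Let
$$R_i=\{x_ix_i',\ x_i'a,\ by_i',\ y_i'y_i\},\qquad T=\{f\}\cup R_1\cup\cdots\cup R_k.$$
Then $T$ is a spanning tree, and the cycle in $T+e_i$ is $R_i\cup\{e_i,f\}$.

Given positive conductances $c$ on the edges, let $\pi$ give each spanning tree probability proportional to the product of its conductances. With probabilities taken under $\pi$, define
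$$\Lambda(c)=\sum_{i=1}^k\left(\Pr[e_i]-\sum_{g\in R_i}\frac{\min\bigl\{\Pr[e_i]\Pr[g]-\Pr[e_ig],\ \pi(T+e_i-g)\bigr\}}{\pi(T)}\right).$$

**Lemma 5.3** *Let the conductances be positive integers, and replace each edge $g$ of $G_k$ by $c_g$ parallel copies. If the graphic matroid of this multigraph has the $\alpha$-decomposition property, then $\alpha\ge\Lambda(c)$.*

*Proof.* A uniform spanning tree of the multigraph projects to a tree of $G_k$ with distribution $\pi$. Let $\mathcal A$ be the set of trees projecting to $T$, so that $|\mathcal A|=\pi(T)|\mathcal B|$. Fix fractional matchings satisfying (1). For $g\in R_i\cup\{f\}$, let $W(i,g)$ be the total weight, in the matchings for all copies of $e_i$, of the exchanges that start in $\mathcal A$ and remove a copy of $g$.

Each tree in $\mathcal A$ has total weight $|\mathcal B_{e'}|$ in the matching for a copy $e'$ of $e_i$. Hence
$$W(i,f)+\sum_{g\in R_i}W(i,g)=|\mathcal B|^2\pi(T)\Pr[e_i].\tag{3}$$
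A tree contains at most one copy of any edge. Summing Lemma 5.2 over the copies of $e_i$ and of $g$ therefore gives
$$W(i,g)\le|\mathcal B|^2\bigl(\Pr[e_i]\Pr[g]-\Pr[e_ig]\bigr).\tag{4}$$
Every exchange counted in $W(i,g)$ ends in a tree projecting to $T+e_i-g$. Such a tree receives these exchanges only in the matching for the copy of $e_i$ that it contains, and its total weight in that matching is at most $|\mathcal B|$. Hence
$$W(i,g)\le|\mathcal B|^2\pi(T+e_i-g).\tag{5}$$
By (3), (4) and (5),
$$\sum_iW(i,f)\ge|\mathcal B|^2\pi(T)\Lambda(c)=\Lambda(c)|\mathcal B||\mathcal A|.$$
On the other hand, applying (1) to each tree of $\mathcal A$ and its copy of $f$ bounds the left side by $\alpha|\mathcal B||\mathcal A|$. □

**Lemma 5.4** *There are positive real conductances on $G_k$ with $\Lambda(c)\ge k-\frac12$.*

The proof is in Appendix 2. It makes the edges $x_ix_i'$ and $y_iy_i'$ very heavy. It also tunes all $2k$ of them at once, as in a Wheatstone bridge, so that $x_i'a$ and $by_i'$ are exactly uncorrelated with $e_i$.

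*Proof of Theorem 5.1.* The function $\Lambda$ is continuous on positive conductances, and is unchanged when they are all multiplied by one constant. By Lemma 5.4 there are rational conductances, and hence integer ones, with $\Lambda(c)>k-1$. Parallel copies do not affect rank, planarity or treewidth. Lemma 5.3 completes the proof. □

## 6 Conclusions and Open Problems

The fractional matchings of a balanced matroid have a short explicit description. Sampling them reduces to computing conditional probabilities of single elements, and additive estimates of these are enough for approximate sampling. The same holds exactly, through the generating polynomial, for the covering couplings of strongly Rayleigh measures. The matchings for different elements, however, cannot in general be spread evenly, and the worst-case value of $\alpha$ in rank $n$ is $\Theta(n)$.

The running time in Theorem 3.2 is polynomial in $1/\delta$, and we do not know whether it can be made polynomial in $\log(1/\delta)$. Lemma 5.2 indicates the difficulty: any exact rule must avoid an exchange whenever the corresponding covariance vanishes.

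Feder and Mihail introduced $\alpha$-decomposition in order to route paths with congestion $O(|\mathcal B|)$ in the graph of bases and near-bases. The mixing bound that would have followed has since been surpassed [2]. Theorem 5.1 rules out their sufficient condition, but it does not rule out such a routing. Its examples also use many parallel edges, and we have not determined how $\alpha$ grows with the size of the ground-set.

## Appendix 1: Estimated Marginals

*Proof of Theorem 3.2.* We run insertion or removal with a modified step 2. In every round the conditioned source and target are uniform on the bases of minors of $\mathcal M$, together with the elements pinned present. The set $F$ consists of the elements that are neither loops nor coloops of the target minor, so the oracle determines it exactly. The oracle also determines the output once $F$ is empty. By Lemma 2.1, the result is always a basis that differs from the input by one exchange.

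Let $f\in F$. In the target minor, every basis avoiding $f$ is adjacent to some basis containing $f$, and every basis containing $f$ has at most $m-1$ neighbors avoiding $f$. The same holds with the two roles reversed. Hence $1/m\le a_f\le1-1/m$.

Put $\eta=\delta/3m$. In each round, draw almost uniform bases of the two minors by [7, Theorem 5.1] or [2]. Use fresh randomness, and compute the starting bases from $\tau$ alone, so that the samples are independent of the input given $\tau$. By Hoeffding's inequality, polynomially many samples give estimates $\widehat a_f,\widehat b_f\in[0,1]$ that, with probability at least $1-\eta$, are all within $\eta/2m$ of the true values. For $f\in F$, move $\widehat a_f$ to the nearest point of $[1/m,1-1/m]$; this does not increase its error. Set
$$\widehat v_f=\widehat a_f(1-\widehat a_f),\qquad\widehat d_f=\max\{\eta,\ |\widehat b_f-\widehat a_f|\}.$$
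Choose $f\in F$ with probability $t_f=c\,\widehat v_f/\widehat d_f$, where $c$ is the normalizing constant.

We always have $\widehat v_f\ge1/2m$ and $0<\widehat d_f\le1$. When the estimates are accurate, we also have
$$|\widehat d_f-d_f|\le\eta,\qquad|\widehat v_f-v_f|\le\frac{\eta}{2m}\le\eta\,\widehat v_f.$$
Since $t_f\widehat d_f=c\,\widehat v_f$, it follows that
$$\sum_{f\in F}|t_fd_f-c\,v_f|\le\sum_{f\in F}t_f|d_f-\widehat d_f|+c\sum_{f\in F}|\widehat v_f-v_f|\le\eta+\eta\sum_{f\in F}t_f\widehat d_f\le2\eta.\tag{6}$$

Consider starting the algorithm at a pinning $\tau$ feasible for both distributions, on an input from $\nu_\tau$. Let $\Delta_j$ be the largest distance between the output distribution and $\mu_\tau$, over all such $\tau$ with at most $j$ unpinned elements. Then $\Delta_0=0$. Given the estimates of the first round, the output distribution is within $\Delta_{j-1}$ of the mixture $\widetilde\mu$, by the argument of Theorem 2.3. By (6) and Lemma 2.2, this mixture is within $2\eta$ of $\mu_\tau$ unless the estimates fail, which has probability at most $\eta$. Thus $\Delta_j\le\Delta_{j-1}+3\eta$, and $\Delta_m\le\delta$. □

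## Appendix 2: Tuning the Conductances

We use standard facts on electrical networks, all in [14, Chapters 2 and 4]. The *energy* of a function $\phi$ on the vertices is $\sum_{uv}c_{uv}(\phi(u)-\phi(v))^2$, summed over the edges. For an edge $e=xy$ of a connected network, the *voltage for $e$* is the unique function with $\phi(x)=1$ and $\phi(y)=0$ that is harmonic at all other vertices. It minimizes the energy among functions with these two values.

If $C$ is the energy of this voltage on the edges other than $e$, then Kirchhoff's formula gives $\Pr[e]=c_e/(c_e+C)$. If the voltage takes equal values at the two ends of an edge $g$, then the transfer current theorem [5] gives $\Pr[eg]=\Pr[e]\Pr[g]$.

*Proof of Lemma 5.4.* Let $L=12k$, and define $\varepsilon$ by $\sqrt{2\varepsilon}=1/(96k^3)$. For parameters $s_i,t_i\in(0,1)$, assign conductances as follows.

| Edge | Conductance |
|---|---|
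| $f=ab$, $\ x_i'a$, $\ by_i'$ | $\varepsilon$ |
| $ax_1$, $\ y_ix_{i+1}$, $\ y_kb$ | $1$ |
| $e_i=x_iy_i$ | $L$ |
| $x_ix_i'$ | $1/s_i$ |
| $x_i'y_i$ | $1/(1-s_i)$ |
| $y_iy_i'$ | $1/t_i$ |
| $y_i'x_i$ | $1/(1-t_i)$ |

Let $\phi_i$ be the voltage for $e_i$ in the network obtained by deleting the vertices $x_i'$ and $y_i'$. We first choose the parameters so that
$$\phi_i(a)=1-s_i\quad\text{and}\quad\phi_i(b)=t_i\qquad\text{for all }i.\tag{7}$$

To compute $\phi_i$ on the cycle, eliminate each $x_j'$ with $j\ne i$ by the star-triangle transformation. With $D_j=1+\varepsilon s_j(1-s_j)$, this adds the conductances
$$\frac1{D_j}\ \text{ on }x_jy_j,\qquad\frac{\varepsilon(1-s_j)}{D_j}\ \text{ on }ax_j,\qquad\frac{\varepsilon s_j}{D_j}\ \text{ on }ay_j.$$
Eliminate the $y_j'$ in the same way. These expressions are continuous and nonnegative on the closed cube $[0,1]^{2k}$, and the reduced network always contains the original cycle with its fixed positive conductances. So $\phi_i(a)$ and $\phi_i(b)$ extend continuously to the closed cube.

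Both $a$ and $b$ are interior vertices of the path from $x_i$ to $y_i$ that goes the long way around the cycle. By the maximum principle, $\phi_i(a)$ and $\phi_i(b)$ lie strictly between $0$ and $1$. Thus the map
$$(s_i,t_i)_{i\le k}\longmapsto\bigl(1-\phi_i(a),\ \phi_i(b)\bigr)_{i\le k}$$
sends the closed cube continuously into its interior. Brouwer's theorem gives a fixed point, which lies in the interior and satisfies (7). Fix these parameters.

Extend $\phi_i$ to all of $G_k$ by $\phi_i(x_i')=1-s_i$ and $\phi_i(y_i')=t_i$. Each of the paths $x_ix_i'y_i$ and $x_iy_i'y_i$ then carries current $1$ on both of its edges. By (7), the edges $x_i'a$ and $by_i'$ carry no current. Hence the extension is harmonic except at $x_i$ and $y_i$, and is the voltage for $e_i$ in $G_k$. It follows that
$$\Pr[e_i]\Pr[g]-\Pr[e_ig]=0\qquad\text{for }g\in\{x_i'a,\ by_i'\}.\tag{8}$$

We next bound $s_i$ and $t_i$. In the network without $x_i'$, $y_i'$ and $e_i$, compare $\phi_i$ with the indicator of the vertex set
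$$\{a,x_i\}\cup\{x_j,y_j,x_j',y_j':j<i\}.$$
The edges leaving this set are $ab$, the edges $x_j'a$ with $j>i$, and the edges $by_j'$ with $j<i$. There are $k$ of them, each of conductance $\varepsilon$. So $\phi_i$ has energy at most $k\varepsilon$ on this network.

The network contains a path from $a$ to $x_i$ along the cycle, of total resistance at most $2k$. Along this path $\phi_i$ rises by $s_i$. The Cauchy-Schwarz inequality gives $s_i^2\le2k\cdot k\varepsilon$. The path from $y_i$ to $b$ gives the same bound for $t_i$. Hence $s_i,t_i\le1/(96k^2)$, and
$$\frac{\pi(T+e_i-x_ix_i')+\pi(T+e_i-y_iy_i')}{\pi(T)}=L(s_i+t_i)\le\frac1{4k}.\tag{9}$$

Finally, the two paths through $x_i'$ and $y_i'$ each contribute energy $1$. So the energy of $\phi_i$ on all edges other than $e_i$ is at most $2+k\varepsilon\le3$, and
$$\Pr[e_i]\ge\frac L{L+3}\ge1-\frac1{4k}.\tag{10}$$
By (8), (9) and (10), each of the $k$ terms of $\Lambda(c)$ is at least $1-\frac1{2k}$. Therefore $\Lambda(c)\ge k-\frac12$. □
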